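# TIGHT BOUNDS FOR PARTIAL UPDATING WITH CONCAVE BATCH COSTS

Claude

*Autonomous unpublished manuscript*

Interior point algorithms save work by keeping a coordinatewise approximation of a vector that moves slowly in the Euclidean norm. We determine, up to absolute constants, the least worst-case cost of doing so when changing $r$ of the $n$ coordinates at once costs $\varphi(r)$, for any nondecreasing concave $\varphi$. Suppose that the tolerance is $\tau\ge1$ times the step length and that the run lasts at least a constant times $\tau\sqrt n$ steps. The optimal cost per step is then $1/\tau$ times the $\ell_q$ (quasi-)norm of the numbers $2^{-j/2}\varphi(2^j)$, $2^j\le n$. Here $q=2$ for offline schemes and $q=2/3$ for deterministic online schemes. If the batch sizes are fixed in advance, the exponents become $1$ and $1/2$.

The lower bounds are attained on linear programs with real data, over runs of up to a small constant times $n$ steps. The offline ones hold for the algorithm of Monteiro and Adler itself. The online ones hold for schemes that see only central points spaced a large constant number of its steps apart.

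*Key Words:* Interior-point methods, convex quadratic programming, partial updating, lower bounds, online algorithms, path following.

## 1. Introduction

Monteiro and Adler [13] solve convex quadratic programs in $O(n^3L)$ arithmetic operations. Following Karmarkar [10], they refresh a diagonal entry of the Newton matrix only when it has drifted by a fixed percentage. Their Proposition 5.2, which generalizes a result of Gonzaga [6], isolates the reason why this is cheap. A sequence whose relative steps have small Euclidean norm can be tracked with $O(\sqrt n)$ coordinate changes per step on average. This paper determines how far that proposition can be improved.

Since the work of Vaidya [17], improvements have come from making changes in batches, because one correction of rank $r$ can be much cheaper than $r$ corrections of rank one. We therefore charge $\varphi(r)$ for a batch of size $r$, with $\varphi$ nondecreasing and concave, and put

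$$\Phi_q(n)=\Big(\sum_{1\le 2^j\le n}\big(2^{-j/2}\varphi(2^j)\big)^q\Big)^{1/q}.$$

Fix the step length and a tolerance at least as large, and consider runs of at least a sufficiently large constant times $\sqrt n$ steps. We prove matching upper and lower bounds on the worst-case cost per step.

| Scheme | Optimal order | For $\varphi(r)=\sqrt r$ |
|---|---|---|
| Offline, or randomized online on a sequence fixed in advance | $\Phi_2$ | $\log^{1/2}n$ |
| Offline, with prescribed batch sizes | $\Phi_1$ | $\log n$ |
| Deterministic online | $\Phi_{2/3}$ | $\log^{3/2}n$ |
| Deterministic online, with prescribed batch sizes | $\Phi_{1/2}$ | $\log^2n$ |

The four orders differ by at most polylogarithmic factors, and the square root separates them most. This cost appears in semidefinite programming [8] and, up to logarithms, in planar flow problems [5].

The closest earlier results are upper bounds. The soft threshold method of Cohen, Lee and Song [2], in the general form of Huang et al. [7], costs $O(\Phi_2\log n)$ per step. For $\varphi(r)=\sqrt r$ this is the $O(\log^{3/2}n)$ rank inequality of Jiang et al. [8]. Lee and Vempala [11] prescribe $O(4^\nu\log^2n)$ changes every $2^\nu$ steps.

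Our deterministic bound $\Phi_{2/3}$ is never of larger order than $\Phi_2\log n$ and can be smaller by a factor $\log n$. Our randomized scheme always saves that factor on a fixed sequence. Our lower bounds show that the exponents $3/2$ in [8] and $2$ in [11] are optimal for deterministic online schemes that rely only on the bound on the steps. We know of no earlier matching lower bounds. The constructions of Todd and Ye [16], Deza et al. [3] and Allamigeon et al. [1] concern the number of iterations.

Section 2 defines the tracking problem. Section 3 gives the schemes and Section 4 the lower bounds. Section 5 moves the lower bounds to central paths, and Section 6 applies the results to the algorithm of [13]. The lower bounds of those two sections use real data and runs of $O(n)$ steps, and the online ones need widely spaced central points. Section 7 contains extensions and limitations.

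## 2. Theoretical background

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the logarithm to the base 2, and $C$ for a sufficiently large absolute constant. Consider

$$\text{(P)}\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

where $x\in\mathbb R^n$, the data are real, $Q$ is symmetric positive semidefinite and $A$ has full row rank. A pair $(x,z)>0$ is *interior* if $Ax=b$ and $z=c+Qx-A^Ty$ for some $y$. We assume that one exists. Any two interior pairs satisfy

$$(x-x')^T(z-z')\ge0.\tag{2.1}$$

For $\mu>0$, the *central pair* $(x(\mu),z(\mu))$ is the unique interior pair with $x_iz_i=\mu$ for all $i$. Let $u(x,z)$ have the components $\frac12\ln(x_i/z_i)$, and let $u(\mu)=u(x(\mu),z(\mu))$.

We call Algorithm 3.1 of [13] *Algorithm MA*. It uses $\mu_k=\mu_0(1-0.1/\sqrt n)^k$. At the iterate $(x^k,z^k)$ it takes a Newton step with the Jacobian evaluated at any *admissible* pair $(\tilde x,\tilde z)$, meaning that all ratios $x_i^k/\tilde x_i$ and $z_i^k/\tilde z_i$ lie in $[0.9,1.1]$. The matrices to be inverted are $Q+D$ and $A(Q+D)^{-1}A^T$, where $D=\operatorname{diag}(\tilde z_i/\tilde x_i)$. They depend only on $\tilde u=u(\tilde x,\tilde z)$. Changing $r$ coordinates of $\tilde u$ changes each of them by a matrix of rank at most $r$.

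**Proposition 2.1** ([13, Theorem 4.1]). *Let the initial pair be interior and satisfy* (2.2) *below. For any admissible choices, all iterates are interior and satisfy*

$$\sum_i(x_i^kz_i^k/\mu_k-1)^2\le0.01.\tag{2.2}$$

*In each step, the vectors of relative changes of $x$ and of $z$ have norm at most $0.28$.*

**Lemma 2.1.** *Let $u^k=u(x^k,z^k)$. Then:*

(a) $\|u^k-u^{k-1}\|\le0.39$.

(b) $\|u(\mu)-u(\mu')\|\le\frac12\sqrt n\,|\ln(\mu/\mu')|$.

(c) $\|u^k-u(\mu_k)\|\le0.053$.

(d) *Every admissible pair has $\|\tilde u-u^k\|_\infty\le0.101$. Every $\tilde u$ with $\|\tilde u-u^k\|_\infty\le0.095$ comes from an admissible pair.*

**Proof.** (a) Use $|\ln(1+t)|\le|t|/0.72$ for $|t|\le0.28$.

(b) Let $\xi$ and $\zeta$ be the derivatives of $\ln x(\mu)$ and $\ln z(\mu)$ with respect to $\ln\mu$. Then $\xi_i+\zeta_i=1$, and $\xi^T\zeta\ge0$ by (2.1). Hence $\|\xi-\zeta\|\le\sqrt n$.

(c) Put $t_i=(x_i^kz_i^k/\mu_k)^{1/2}$ and $d=u^k-u(\mu_k)$. By (2.1), $\sum_i(t_i^2+1-2t_i\cosh d_i)\ge0$. Hence

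$$\sqrt{0.9}\,\|d\|^2\le\sum_it_id_i^2\le\sum_i(t_i-1)^2\le\frac{0.01}{(1+\sqrt{0.9})^2}.$$

(d) The first claim follows from $\frac12\ln(1.1/0.9)<0.101$. For the second, take $\tilde x_i=x_i^k\exp(\tilde u_i-u_i^k)$ and $\tilde z_i=z_i^k\exp(u_i^k-\tilde u_i)$. □

We now define the tracking problem. Let $\rho,\gamma>0$ and $\tau=\gamma/\rho$. A sequence $u^0,\dots,u^K\in\mathbb R^n$ is *stable* if $\|u^k-u^{k-1}\|\le\rho$ for all $k$. A *scheme* assigns to each stable sequence vectors $\tilde u^k$ with $\|\tilde u^k-u^k\|_\infty\le\gamma$. Let $r_k$ be the number of coordinates in which $\tilde u^k$ and $\tilde u^{k-1}$ differ. The *cost* is $\sum_{k=1}^K\varphi(r_k)$.

Here $\varphi$ is nondecreasing and concave on $[0,\infty)$, with $\varphi(0)=0<\varphi(1)$. It is therefore subadditive, so merging batches never increases the cost.

Schemes are deterministic unless stated otherwise. A scheme is *online* if $\tilde u^k$ depends only on $u^0,\dots,u^k$. An *offline* scheme may use the whole sequence. A scheme is *scheduled* if there are integers $s_1,\dots,s_K$ such that $r_k\le s_k$ for every input, and it is then charged $\sum_k\varphi(s_k)$. We label the four cases by their exponents:

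- type $2$: offline;
- type $1$: offline and scheduled;
- type $2/3$: online;
- type $1/2$: online and scheduled.

Let $J=\lfloor\log n\rfloor$ and $a_j=2^{-j/2}\varphi(2^j)$, so that $\Phi_q(n)=\|(a_0,\dots,a_J)\|_q$. Since $a_{j+1}\le\sqrt2a_j$, we have

$$\Phi_q(n)\le\Phi_q(2n)\le5\Phi_q(n)\tag{2.3}$$

for these four values of $q$. Appending zero coordinates turns a scheme for one dimension into a scheme for any smaller dimension. In the next lemma and in the proofs of Sections 3 and 4 we may therefore assume that $n=2^J$.

Let $\mathbf 1_j$ be the vector whose first $2^j$ components are one and whose other components are zero.

**Lemma 2.2.** (a) *For every $\eta\in\mathbb R^{J+1}$, $\ \|\sum_j\eta_j2^{-j/2}\mathbf 1_j\|\le\sqrt6\,\|\eta\|$.*

(b) *There is $\alpha\ge0$ with $\Phi_q(n)\le C\|\alpha\|_q$ for the four values of $q$, such that*

$$\varphi(r)\ge\sum_j2^{j/2}\alpha_j\min\{r/2^j,1\}\qquad(r\ge0),\tag{2.4}$$

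*with equality at $r=n$.*

**Proof.** The vectors in (a) have the Gram matrix $G_{ij}=2^{-|i-j|/2}$. Its row sums are less than 6, and so is its norm.

For (b), interpolate $\varphi$ linearly at $0,1,2,4,\dots,n$ and continue by a constant. This is a concave minorant of $\varphi$, and it has the form of the right side of (2.4) with $\alpha\ge0$. Evaluating it at $r=2^i$ gives $a=G\alpha$. Thus $\|a\|_2\le6\|\alpha\|_2$. For $q\le1$, sum the inequalities $a_i^q\le\sum_j2^{-q|i-j|/2}\alpha_j^q$ over $i$. □

## 3. The updating schemes

**Theorem 3.1.** *For all $\rho,\gamma>0$ and each type $q$, some scheme of type $q$ has cost at most $25K\Phi_q(n)/\tau$. There is also a randomized online scheme that always meets the tolerance and has expected cost at most $25K\Phi_2(n)/\tau$ on every stable sequence fixed in advance.*

All our schemes start with $\tilde u^0=u^0$. To *reset* coordinate $i$ is to set $\tilde u_i$ equal to the current $u_i$. The *errors* are the numbers $|u_i-\tilde u_i|$. Let $E_p$ be the mean of the $p$ largest errors, with zeros appended if $p>n$. It is a norm of $u-\tilde u$, and one step of the sequence raises it by at most $\rho/\sqrt p$.

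The first scheme is the soft threshold rule of [2], with unequal gaps between the thresholds. Put

$$\kappa_j=\gamma a_j^{2/3}\Big/\sum_ia_i^{2/3},\qquad\gamma_j=\kappa_j+\dots+\kappa_J,\qquad\gamma_{J+1}=0.$$

**Updating scheme 3.1.** After receiving $u^k$, sort the errors as $\varepsilon_1\ge\dots\ge\varepsilon_n$. If $\varepsilon_1>\gamma$, find the largest $j\le J$ with $\varepsilon_{2^j}>\gamma_j$, and reset the $\min\{2^{j+1},n\}$ coordinates with the largest errors.

**Lemma 3.1.** *This scheme meets the tolerance and costs at most $5K\Phi_{2/3}/\tau$.*

**Proof.** The index $j$ exists because $\gamma_0=\gamma$. After the batch, all errors are at most $\gamma_{j+1}$. Hence $E_{2^j}$ falls by at least $\kappa_j$, and no $E_p$ rises. The batch costs at most $2\varphi(2^j)$, which is paid for by the decrease of

$$\Psi=\sum_j2\varphi(2^j)E_{2^j}/\kappa_j.$$

The function $\Psi$ is a norm of $u-\tilde u$. It equals the inner product of the sorted errors with $\sum_j(2a_j/\kappa_j)2^{-j/2}\mathbf 1_j$. By Lemma 2.2(a), one step raises it by at most

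$$2\sqrt6\,\rho\Big(\sum_ja_j^2/\kappa_j^2\Big)^{1/2}=2\sqrt6\,\Phi_{2/3}/\tau.$$

Initially $\Psi=0$, and the bound follows. □

**Updating scheme 3.2.** Given $s_1,\dots,s_K$, reset in step $k$ the $s_k$ coordinates with the largest errors.

**Lemma 3.2.** (a) *This scheme meets the tolerance for some schedule of cost at most $\sqrt2K\Phi_{1/2}/\tau$.*

(b) *It meets the tolerance for the constant schedule $s=\min\{n,\lceil4\sqrt n/\tau\rceil\}$. Here $n$ need not be a power of two.*

**Proof.** Let $E_p^k$ be the value of $E_p$ at the end of step $k$. Resetting shifts the sorted errors by $s_k$ places, so

$$E_p^k\le E^{k-1}_{p+s_k}+\rho\,(p+s_k)^{-1/2}.\tag{3.1}$$

This is a Euclidean form of the averaging argument of Dietz and Sleator [4].

(a) Put $T_j=2^{(j-1)/2}\tau\sqrt{a_j}/\sum_i\sqrt{a_i}$. Level $j$ is *due* in step $k$ if $(k-1,k]$ contains a multiple of $T_j$. Let $s_k=2^j$ for the largest level due, and let $s_k=0$ if none is due. The cost is at most $K\sum_j\varphi(2^j)/T_j=\sqrt2K\Phi_{1/2}/\tau$.

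Fix $t$. Let $t_0\le t$ be the last step in which level $J$ is due, or $0$ if there is none. All errors vanish at time $t_0$, so (3.1) gives

$$E_1^t\le\rho\sum_{t_0<k\le t}(1+s_k+\dots+s_t)^{-1/2}.$$

Assign to each such $k$ the least $j$ for which no level $j'\ge j$ is due in steps $k,\dots,t$. Then $j\le J$, $\ 1+s_k+\dots+s_t\ge2^{j-1}$ and $t-k+1<T_j$. Therefore $E_1^t\le\rho\sum_jT_j2^{-(j-1)/2}=\gamma$.

(b) Let $s<n$. We have $E_n^k\le(1-s/n)(E_n^{k-1}+\rho/\sqrt n)$, so $E_p^k\le\rho\sqrt n/s$ for all $k$ and all $p\ge n$. Starting from $E_1^t$, apply (3.1) until the lower index is at least $n$ or the time is $0$. That index stays below $2n$, so the added terms total at most $2\rho\sqrt{2n}/s$. Thus $E_1^t\le4\rho\sqrt n/s\le\gamma$. □

The third scheme looks ahead. Interpolate $u$ linearly to real times and keep it constant after time $K$. Let $H=\lfloor J/2\rfloor$. For $0\le\nu\le H$, the intervals of *order* $\nu$ are $[l2^\nu\tau,(l+1)2^\nu\tau)$, $l=0,1,\dots$. A coordinate is *active* on an interval if its total variation there exceeds $\gamma$.

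**Updating scheme 3.3.** Reset all coordinates at the multiples of $2^H\tau$. At the midpoint of each interval of order $\nu\ge1$, reset the coordinates active on that interval. Output the approximations held at the integer times.

**Lemma 3.3.** *This is a scheme of type 1 with cost at most $4K\Phi_1/\tau$.*

**Proof.** On an interval of order $\nu$, the vector of total variations has norm at most $2^\nu\gamma$, by Minkowski's inequality. Hence fewer than $4^\nu$ coordinates are active, and none is active if $\nu=0$.

Given a coordinate and a time, take the largest interval containing that time on which the coordinate is inactive. Its left end is a multiple of $2^H\tau$ or the midpoint of a larger interval containing it. In either case the coordinate was reset there, so its error is at most $\gamma$.

Let $s_k$ be the sum of the bounds $4^\nu$ or $n$ over the reset times in $(k-1,k]$. By subadditivity, the cost is at most

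$$\sum_{\nu=1}^H\frac{2K\varphi(4^\nu)}{2^\nu\tau}+\frac{K\varphi(n)}{2^H\tau}\le\frac{4K\Phi_1}\tau.\qquad\square$$

The last scheme uses one random threshold for all coordinates, as in the Lovász extension [12]. It also keeps the law of each hidden variable unchanged, as do the lazy algorithms of Kalai and Vempala [9].

**Updating scheme 3.4.** Draw each $g_i$ with density $3g^2$ on $(0,1)$. For $k=1,\dots,K$ do the following.

*Step 1:* Put $d_i=|u_i^k-u_i^{k-1}|/\gamma$ and $\pi_i=1-(\max\{0,1-d_i/g_i\})^2$.

*Step 2:* Draw one number $\theta$ uniformly from $[0,1)$.

*Step 3:* If $\theta\ge\pi_i$, replace $g_i$ by $g_i-d_i$. Otherwise reset coordinate $i$, and redraw $g_i$ from the density $3g^2$ conditioned on $g>1-d_i$.

**Lemma 3.4.** *This scheme always meets the tolerance. On a fixed stable sequence its expected cost is at most $\sqrt{12}K\Phi_2/\tau$.*

**Proof.** The scheme preserves $g_i>0$ and $|u_i-\tilde u_i|\le\gamma(1-g_i)$, which proves the first claim.

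Now let the $d_i$ be nonrandom. Suppose that $g_i$ has density $3g^2$ before a step. The outcomes without a reset contribute the density

$$3(g+d_i)^2\cdot\frac{g^2}{(g+d_i)^2}=3g^2\quad\text{on }(0,1-d_i),$$

and redrawing supplies the rest. So the law of $g_i$ never changes. Since $\pi_i\le2d_i/g_i$ and $\mathbb E\,g_i^{-2}=3$, we get $\mathbb E\|\pi\|^2\le12/\tau^2$.

Given $\pi$, at least $p$ coordinates are reset with probability equal to the $p$th largest component $\pi_{(p)}$. The conditional expected cost is therefore at most

$$\sum_{p=1}^n\big(\varphi(p)-\varphi(p-1)\big)\pi_{(p)}\le\Phi_2\|\pi\|.$$

Here we used the Cauchy–Schwarz inequality and $\varphi(p)-\varphi(p-1)\le\varphi(2^j)/2^j$ for $2^j\le p<2^{j+1}$. □

**Proof of Theorem 3.1.** Combine Lemmas 3.1–3.4 with (2.3). For type 2, choose for each sequence an outcome of Scheme 3.4 whose cost does not exceed the mean. □

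## 4. Lower bounds

The main result is the converse of Theorem 3.1. It allows a scheme to give a changed coordinate any value within the tolerance.

**Theorem 4.1.** *Let $\tau\ge1$ and $K\ge C\tau\sqrt n$. Every scheme of type $q$ has worst-case cost at least $K\Phi_q(n)/(C\tau)$. This holds even if the scheme must handle only sequences in $[-4\gamma,4\gamma]^n$.*

We first express the cost in terms of waiting times. Let $s_1,\dots,s_K$ be nonnegative integers. For $0\le t\le K$, let $\ell_j(t)$ be the largest $\ell\in\{0,\dots,t\}$ with $s_{t-\ell+1}+\dots+s_t<2^j$. Put

$$\lambda_j(s)=\frac{2^{-j/2}}{K+1}\sum_{t=0}^K\big(\ell_j(t)+1\big).$$

Increasing the $s_k$ cannot increase $\lambda_j(s)$.

**Lemma 4.1.** *With $\alpha$ as in Lemma 2.2,*

$$\varphi(n)+\sum_k\varphi(s_k)\ge\frac K2\sum_j\frac{\alpha_j}{\lambda_j(s)}.$$

**Proof.** Fix $j$ and put $P_j=1+\sum_k\min\{s_k/2^j,1\}$. Let $t_0=0$, and let $t_{i+1}$ be the first $t$ with $s_{t_i+1}+\dots+s_t\ge2^j$, as long as one exists. Each such group of steps contributes at least one to $P_j-1$. So the $t_i$ are the left ends of at most $P_j$ blocks that partition $\{0,\dots,K\}$.

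In the block beginning at $t_i$ we have $\ell_j(t)\ge t-t_i$. A block of length $l$ thus contributes at least $l^2/2$ to $\sum_t(\ell_j(t)+1)$. By the Cauchy–Schwarz inequality this sum is at least $(K+1)^2/(2P_j)$. Hence $2^{j/2}P_j\ge K/(2\lambda_j)$. Multiply by $\alpha_j$, sum over $j$ and use (2.4). □

For a unit vector $\eta\ge0$ in $\mathbb R^{J+1}$, put

$$\omega_j=\rho\,\eta_j2^{-j/2}/\sqrt6,\qquad w=\sum_j\omega_j\mathbf 1_j.\tag{4.1}$$

The components of $w$ are nonincreasing, and $\|w\|\le\rho\le\gamma$ by Lemma 2.2(a).

**Lemma 4.2.** *The sequence $u_i^k=\operatorname{dist}(kw_i,8\gamma\mathbb Z)$ is stable and lies in $[0,4\gamma]^n$. However it is tracked, the batch sizes $r=(r_k)$ satisfy $\eta_j\lambda_j(r)\le9\sqrt6\,\tau$ for every $j$.*

**Proof.** The first claim is clear. Let $\ell=\ell_j(t)$. For some $i\le2^j$, the value $\tilde u_i$ is constant from time $t-\ell$ to time $t$. The values of $u_i$ at these times then differ by at most $2\gamma$.

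If $\ell w_i\ge8\gamma$, the numbers $kw_i$ would run through a full period with spacing at most $\gamma$. Then $u_i$ would take a value at most $\gamma/2$ and a value at least $7\gamma/2$, which is impossible. Hence $(\ell+1)\omega_j\le(\ell+1)w_i\le9\gamma$. Average over $t$. □

Against an online scheme we can bound the *sum* over $j$ of the same quantities. We always give the highest speeds to the coordinates that have waited longest. This adapts the strategy of filling the untouched cups in the game of [4].

**Lemma 4.3.** *Let $w^1,\dots,w^K\ge0$ have nonincreasing components and norm at most $\rho$, and put $w_p^k=0$ for $p>n$. For every online scheme there is a stable sequence in $[-3\gamma,3\gamma]^n$ on which*

$$\sum_{k=1}^tw^k_{1+r_k+\dots+r_t}\le2\gamma\qquad(t=1,\dots,K).\tag{4.2}$$

**Proof.** Start at $u^0=0$ and keep the coordinates in a list. Each has a direction, initially positive. In step $k$, move the coordinate in position $p$ by $w_p^k$ in its direction. Then send the coordinates changed by the scheme to the end of the list, and point their directions toward zero (either way if the coordinate is zero).

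While $\tilde u_i$ is unchanged, $u_i$ travels at most $2\gamma$. Including the step of its next change, it travels at most $2\gamma+\rho\le3\gamma$. It starts each such run toward zero, so it stays in $[-3\gamma,3\gamma]$.

Let $i$ head the list after step $t$, and let $k\le t$ satisfy $r_k+\dots+r_t<n$. Some coordinate is unchanged in steps $k,\dots,t$. Such coordinates precede all others, so $i$ is one of them. Every coordinate ahead of $i$ at the start of step $k$ was changed in these steps. Hence the position of $i$ at that time was at most $1+r_k+\dots+r_t$.

The left side of (4.2) is thus at most the distance traveled by $u_i$, in one direction, while $\tilde u_i$ stayed fixed. □

**Proof of Theorem 4.1.** We show in each case that $\sum_j\alpha_j/\lambda_j\ge\|\alpha\|_q/(23\tau)$. The theorem then follows from Lemmas 4.1 and 2.2(b), since $\varphi(n)=\sqrt n\,a_J\le\sqrt n\,\Phi_q$.

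*Type 2.* Apply Lemma 4.2 with $\eta=\alpha/\|\alpha\|_2$.

*Type 1.* Apply Lemma 4.2 with each coordinate vector as $\eta$. The same schedule $s$ bounds the batch sizes on all these sequences. Hence $\lambda_j(s)\le9\sqrt6\,\tau$ for all $j$.

*Type 2/3.* Apply Lemma 4.3 with every $w^k$ equal to the vector $w$ of (4.1). Then (4.2) reads $\sum_j\omega_j\ell_j(t)\le2\gamma$. Add $\sum_j\omega_j=w_1\le\gamma$ and average over $t$ to get

$$\sum_j\eta_j\lambda_j(r)\le3\sqrt6\,\tau.$$

By the Cauchy–Schwarz inequality,

$$\sum_j\frac{\alpha_j}{\lambda_j}\ge\frac{\big(\sum_j\sqrt{\alpha_j\eta_j}\big)^2}{3\sqrt6\,\tau}.$$

For $\eta_j$ proportional to $\alpha_j^{1/3}$, the numerator equals $\|\alpha\|_{2/3}$.

*Type 1/2.* Fix $t$ and put $p_k=1+s_k+\dots+s_t$ for $k\le t$. If $k\le t$ and $p_k\le n$, let the first $p_k$ components of $w^k$ equal $\rho/\sqrt{p_k}$. Let all other components of the $w^k$ be zero. Since $r_k\le s_k$, (4.2) gives $\sum_{p_k\le n}p_k^{-1/2}\le2\tau$. Therefore

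$$\sum_j2^{-j/2}\big(\ell_j(t)+1\big)=\sum_{k\le t}\ \sum_{j:\,p_k\le2^j\le n}2^{-j/2}+\sum_j2^{-j/2}\le3.5(2\tau+1)\le11\tau.$$

This inequality involves only the schedule, so it holds for all $t$ simultaneously. Hence $\sum_j\lambda_j(s)\le11\tau$. By the Cauchy–Schwarz inequality, $\sum_j\alpha_j/\lambda_j\ge\|\alpha\|_{1/2}/(11\tau)$. □

The bound for type 2 uses one fixed sequence, so Scheme 3.4 is optimal among randomized schemes on such inputs. The argument for type $2/3$ applies to every outcome of a randomized scheme that always meets the tolerance. Randomization therefore gains at most a constant factor when the sequence may react to past batches.

**Corollary 4.1.** *Fix $\tau\ge1$ and let $K\ge C\tau\sqrt n$. Let $2^{\nu(k)}$ be the largest power of two dividing $k$. Suppose that an online scheme has $r_k\le\Lambda4^{\nu(k)}$ on every input whenever $2^{\nu(k)}<\sqrt n$. Then $\Lambda=\Omega(\log^2n)$.*

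**Proof.** Allow $n$ changes in the remaining steps and take $\varphi(r)=\sqrt r$. The resulting schedule costs $O(K(1+\sqrt\Lambda\log n))$, whereas $\Phi_{1/2}=(J+1)^2$. □

The online bounds also hold in the matrix setting of [8]. There the input consists of positive definite matrices $S^k$ of order $n$ with

$$\big\|\ln\big((S^{k-1})^{-1/2}S^k(S^{k-1})^{-1/2}\big)\big\|_F\le\rho.$$

A scheme outputs symmetric matrices with $e^{-\gamma}\tilde S^k\preceq S^k\preceq e^\gamma\tilde S^k$, and $r_k$ is the rank of $\tilde S^k-\tilde S^{k-1}$.

**Corollary 4.2.** *Let $\tau\ge1$ and $K\ge C\tau\sqrt n$. In the matrix setting, schemes of type $q\in\{2/3,1/2\}$ have worst-case cost at least $K\Phi_q(n)/(C\tau)$. In particular, every deterministic online scheme has $\sum_k\sqrt{r_k}=\Omega(K\tau^{-1}\log^{3/2}n)$ on some input.*

**Proof.** It suffices to obtain (4.2) when $n$ is a power of two. Let $\sigma_1^k\ge\dots\ge\sigma_n^k$ be the logarithms of the eigenvalues of $(\tilde S^k)^{-1}S^k$. They lie in $[-\gamma,\gamma]$.

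Diagonalize $S^{k-1}$ and $\tilde S^{k-1}$ by one congruence. Form $S^k$ by multiplying the diagonal entry of $S^{k-1}$ that belongs to $\sigma_p^{k-1}$ by $\exp(w_p^k)$. This is an allowed step, and it preserves the order of the eigenvalues.

The forms $\tilde S^k$ and $\tilde S^{k-1}$ agree on a subspace of codimension $r_k$. By the Courant–Fischer theorem,

$$\sigma_p^k\ge\sigma_{p+r_k}^{k-1}+w^k_{p+r_k}\qquad(p+r_k\le n).$$

Iterating this inequality from $\sigma_1^t$ gives (4.2). □

## 5. Tracking a central path

Central paths are special stable sequences, so they might be cheaper to track. The next theorem shows that, at a suitable spacing, they are not.

**Theorem 5.1.** *Let $n$ be even, $120\le\delta\le2\sqrt n$, $0<\gamma\le1/4$ and $C\sqrt n\le K\le10^{-4}n$. Put $\mu_k=\exp(-k\delta/\sqrt n)$. Consider schemes that track $u(\mu_0),\dots,u(\mu_K)$ within $\gamma$ for every problem* (P) *with $n$ variables. An offline scheme may use the data of* (P). *An online scheme sees, at time $k$, only the central pairs at $\mu_0,\dots,\mu_k$.*

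*The optimal worst-case cost for type $q$ lies between $K\Phi_q(n)/C$ and $CK\Phi_q(n)\delta/\gamma$. The lower bound holds on linear programs with real data.*

For the online cases it is not enough that a hard sequence occurs on a central path, because the remaining coordinates might reveal its future. We therefore choose the points first and the program afterwards, in the manner of a resisting oracle [14]. The following result is proved in Appendix A.

**Proposition 5.1.** *Let $n=2N$, and let $\delta$, $K$ and $\mu_k$ be as above. To each sequence $u^0,\dots,u^K\in[-1,1]^{N-K}$ with steps of norm at most $1/4$ one can assign pairs $(x^k,z^k)$ such that:*

(a) *$(x^k,z^k)$ depends only on $u^0,\dots,u^k$;*

(b) *components $K+1,\dots,N$ of $u(x^k,z^k)$ form the vector $u^k$;*

(c) *some linear program with $n$ variables and $N$ equations has the central pair $(x^k,z^k)$ at $\mu_k$, for all $k$.*

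**Proof of Theorem 5.1.** The upper bound follows from Lemma 2.1(b) and Theorem 3.1.

For the lower bound, feed the pairs of Proposition 5.1 to the given scheme and keep components $K+1,\dots,N$ of its output. This tracks every stable sequence in $[-1,1]^{N-K}$, with $\rho=\gamma=1/4$, at no greater cost. A schedule remains valid, and by (a) an online scheme remains online. Since $N-K\ge n/4$, Theorem 4.1 and (2.3) give the result. □

## 6. Consequences for the primal-dual algorithm

For a run of Algorithm MA, let $r_k$ be the number of diagonal entries of $D$ that change at iteration $k$. The cost of $K$ iterations is $\sum_{k\le K}\varphi(r_k)$.

**Theorem 6.1.** (a) *For every problem* (P), *admissible pairs can be chosen at cost $O(K\Phi_2(n))$, or at cost $O(K\Phi_1(n))$ under a schedule independent of the data.*

(b) *They can be chosen deterministically from the past and present iterates at cost $O(K\Phi_{2/3}(n))$, or $O(K\Phi_{1/2}(n))$ under such a schedule.*

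(c) *Let $n$ be even and $C\sqrt n\le K\le n/10$. There is a linear program with real data and a central starting pair for which every admissible choice costs $\Omega(K\Phi_2(n))$. Every schedule that suffices for all such programs costs $\Omega(K\Phi_1(n))$.*

**Proof.** (a) The sequence $u(\mu_k)$ does not depend on the choices made. By Lemma 2.1(b) it is stable with $\rho=0.053$. Track it with $\gamma=0.04$ by Theorem 3.1. The result is admissible by Lemma 2.1(c) and (d).

(b) Apply the online schemes to the iterates, with $\rho=0.39$ and $\gamma=0.095$. By induction, Lemma 2.1(a) and (d) show that each choice is admissible and that the next step has norm at most $\rho$.

(c) Let $\mu_0=1$ and consider every 1200th iteration. The parameters at these iterations are those of Theorem 5.1, with

$$\delta=-1200\sqrt n\,\ln(1-0.1/\sqrt n)\in[120,127]$$

and $\lfloor K/1200\rfloor\le10^{-4}n$ steps. The hypothesis on $K$ forces $n$ to be large, so $\delta\le2\sqrt n$. By Lemma 2.1(c) and (d), every admissible choice tracks the central pairs within $0.154<1/4$. Merging the batches between the selected iterations does not increase the cost. Now apply Theorem 5.1 for types 2 and 1. □

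Part (a) asserts only the existence of the choices, since it uses exact central points. Part (b) needs only a sort of the errors in each iteration.

For $\varphi(r)=n^2r^\beta$ with fixed $\beta\in(0,1]$ and $\beta\ne1/2$, all four $\Phi_q$ have order $n^2\max\{1,n^{\beta-1/2}\}$. In the range of (c), the online schemes are then optimal up to a constant, even against choices made with full knowledge of the problem.

The amortized bound of [13] can also be made to hold in every iteration. Dyadic schedules are used for a related purpose in [18].

**Corollary 6.1.** *After the initial inversions, Algorithm MA can be run with at most $\lceil17\sqrt n\rceil$ diagonal changes, and hence $O(n^{2.5})$ arithmetic operations for the linear algebra, in every iteration.*

**Proof.** Use Lemma 3.2(b) with $\rho=0.39$ and $\gamma=0.095$. By [13, Proposition 5.1], both inverses can be updated in $O(n^2l)$ operations after $l$ diagonal changes. □

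## 7. Remarks

Concavity can be weakened to subadditivity. A nondecreasing subadditive $\varphi$ satisfies $\varphi(s)\le(1+s/r)\varphi(r)$, so it is within a factor two of its least concave majorant.

Scheme 3.4 remains optimal when the cost depends on which coordinates change. Let a batch $I$ cost $F(I)$, with $F$ monotone and submodular and $F(\emptyset)=0$. Let $f$ have the largest norm among the vectors $f\ge0$ with $\sum_{i\in I}f_i\le F(I)$ for all $I$.

Given $\pi$, the expected cost of a step is at most the Lovász extension of $F$ at $\pi$, which is at most $\|f\|\,\|\pi\|$ [12]. So the expected total on a fixed sequence is at most $\sqrt{12}K\|f\|/\tau$. Conversely, let $\tau\ge1$ and use $w=\rho f/\|f\|$ in the sequence of Lemma 4.2. Coordinate $i$ must change at least $Kw_i/(9\gamma)-1$ times, so the cost is at least $K\|f\|/(9\tau)-F(\{1,\dots,n\})$.

Our lower bounds concern the charge $\sum_k\varphi(r_k)$ and do not bound the arithmetic complexity of quadratic programming. We do not control the encoding length of the programs of Section 5. We also have not proved the online lower bounds for schemes that see every iterate of Algorithm MA. For such schemes, in the range of Theorem 6.1(c), the optimal cost per iteration lies between the orders $\Phi_2$ and $\Phi_{2/3}$, whose ratio is at most $1+\log n$.

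## Appendix A

**Proof of Proposition 5.1.** Put $h=\delta/(2\sqrt n)\le1$, $\ \chi_d=\cosh(hd)$ and $M=4N(\cosh h-1)$. Then $\mu_k=e^{-2hk}$ and $M\ge nh^2\ge3600$.

We shall construct positive vectors $v^k\in\mathbb R^N$, whose last $N-K$ components are the exponentials of the components of $u^k$, such that

$$\sum_{i=1}^N\Big(\frac{v_i^k}{v_i^l}+\frac{v_i^l}{v_i^k}\Big)=2N\chi_{k-l}\qquad(0\le k,l\le K).\tag{A.1}$$

This is the case of equality in Permenter's inequality for central points [15, Lemma 3.1].

*The linear program.* Given (A.1), put

$$x^k=\sqrt{\mu_k}\,(v^k,1/v^k),\qquad z^k=\sqrt{\mu_k}\,(1/v^k,v^k),$$

with componentwise reciprocals. Then (b) holds, $x_i^kz_i^k=\mu_k$, and $(x^k)^Tz^l=N(\mu_k+\mu_l)$. Hence $(x^k-x^0)^T(z^l-z^0)=0$ for all $k$ and $l$.

Since $K\le N$, some $N$-dimensional subspace contains every $x^k-x^0$ and is orthogonal to every $z^l-z^0$. Let $A$ have $N$ rows and this subspace as its kernel. With $b=Ax^0$, $c=z^0$ and $Q=0$, all the pairs are interior. This gives (c).

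*The equations for one step.* Write $\nabla v^k=v^k-v^{k-1}$ and

$$R_i(k,l)=\nabla v_i^k\,\nabla v_i^l\Big(\frac1{v_i^kv_i^{k-1}}+\frac1{v_i^lv_i^{l-1}}\Big).$$

The mixed differences in $k$ and $l$ of the two sides of (A.1) are $-\sum_iR_i(k,l)$ and $-M\chi_{k-l}$. It suffices to achieve

$$\sum_iR_i(k,l)=M\chi_{k-l}\qquad(1\le l\le k\le K).\tag{A.2}$$

Indeed, the difference $\Delta(k,l)$ of the two sides of (A.1) is symmetric and vanishes for $k=l$. By (A.2), $\Delta(k,l)=\Delta(k,0)+\Delta(l,0)$. Taking $l=k$ shows that $\Delta=0$.

We solve (A.2) by choosing the first $K$ components. For $j\le K$, put $v_j^k=1$ when $k<j$, and

$$\nabla v_j^k=M\xi_{jk}\chi_{k-j},\qquad\xi_{jk}\in[1/4,2],\qquad\text{when }k\ge j.$$

In step $k$ the unknowns are $\xi_{1k},\dots,\xi_{kk}$, and (A.2) has one equation for each $l\le k$.

*Estimates.* Fix $l\le k$ and put $d=k-l$. We bound the terms of (A.2) for arbitrary values of the unknowns in $[1/4,2]$.

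(i) For $i>K$, the mean value theorem gives $|R_i|\le2e^2|\nabla\ln v_i^k|\,|\nabla\ln v_i^l|$. These terms total at most $2e^2/16<1$.

(ii) For $l<j\le K$ we have $R_j=0$.

(iii) For $j=l<k$, since $v_l^{l-1}=1$,

$$R_l=\nabla v_l^k-\frac{\nabla v_l^k}{v_l^l}+\frac{(v_l^l-1)\nabla v_l^k}{v_l^{k-1}v_l^k}.$$

The first fraction lies in $[0,8\chi_d]$ and the second in $[0,1]$. So $|R_l-\nabla v_l^k|\le8\chi_d$. For $j=l=k$ we have $R_k=2(\nabla v_k^k)^2/(1+\nabla v_k^k)$, so $|R_k-2\nabla v_k^k|\le2$.

(iv) For $j<l$, put $p=l-j$ and $\Sigma_p=\chi_0+\dots+\chi_{p-1}$. The component $v_j$ is nondecreasing, $v_j^{l-1}\ge M\Sigma_p/4$, and $\chi_{p+d}\le2\chi_p\chi_d$. Hence

$$0\le R_j\le\frac{2\,\nabla v_j^k\,\nabla v_j^l}{(v_j^{l-1})^2}\le256\,\chi_d\Big(\frac{\chi_p}{\Sigma_p}\Big)^2.$$

From $\chi_{s+1}-\chi_s\le(e^h-1)\chi_s\le2h\chi_s$ we get $\chi_p\le1+2h\Sigma_p$. Thus $\chi_p/\Sigma_p\le1/p+2h$, and these terms total at most

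$$256\,\chi_d\sum_{p=1}^K\Big(\frac2{p^2}+8h^2\Big)\le(845+2048Kh^2)\chi_d.$$

*The fixed point.* We have $854\le M/4$ and $2048Kh^2\le nh^2/4\le M/4$. After division by $M\chi_d$, equation (A.2) therefore takes the form

$$\beta_l\,\xi_{lk}+\varepsilon_l(\xi_{1k},\dots,\xi_{kk})=1,$$

where $\beta_l=1$ for $l<k$, $\beta_k=2$, and $\varepsilon_l$ is continuous with $|\varepsilon_l|\le1/2$.

The map with components $(1-\varepsilon_l)/\beta_l$ sends $[1/4,2]^k$ into itself. By Brouwer's theorem it has a fixed point, which solves the equations of step $k$. This map depends only on $u^0,\dots,u^k$ and on the earlier choices. Selecting one fixed point for each such history gives (a). □
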